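# Learning Deterministic Rabin, Streett and Muller Automata with Loop-Index Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michaliszyn and Otop showed that deterministic Büchi automata can be learned in polynomial time if the teacher also reports the loop index, the position at which a run enters its final cycle. They left open the cases of Rabin, Streett and Muller automata. We prove that the languages of deterministic automata of all three kinds can be learned exactly, in randomised polynomial time, from membership, equivalence and loop-index queries. The time is polynomial in the length of counterexamples and in the numbers of states, letters and acceptance pairs (for Muller automata, explicitly listed sets).

The learning is improper. The hypotheses are nondeterministic Büchi automata for Rabin targets, universal co-Büchi automata for Streett targets, and alternating Büchi automata for Muller targets. For targets in which every letter permutes the states, no loop-index queries are needed.

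## 1 Introduction

Angluin's $L^*$ algorithm [1] identifies the states of a finite automaton by the continuations they accept. Over infinite words, language-equivalent states may play different roles, and this method breaks down. Michaliszyn and Otop [12] repaired it by letting the learner ask when a run becomes periodic. Such *loop-index queries* can be answered for a black box whose states can be compared along one execution. They suffice to learn deterministic Büchi automata in polynomial time.

Deterministic Büchi automata do not recognise all ω-regular languages. The method of [12] also handles parity automata, provided that membership queries reveal priorities. It does not apply to Rabin and Streett automata, and it may take exponential time for Muller automata. These cases are left open in [12, Section 7.3].

The obstacle goes beyond finding the acceptance condition. With these conditions, a language can depend on states that no membership query and no loop-index query tells apart (Example 3). The learner has to account for structure that it cannot observe.

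**Our framework.** We keep the three queries of [12], with Boolean answers to membership queries and with all queried words written out in full. We relax two requirements: the learner may use randomness, and its hypotheses need not be deterministic.

**Results.** In this framework we give polynomial-time learners for the following deterministic targets.

| Target | Hypotheses and output | Theorem |
|---|---|---|
| Rabin | nondeterministic Büchi | 13 |
| Streett | universal co-Büchi | 14 |
| Muller, explicit list of sets | alternating Büchi | 15 |

The degree of the polynomial does not depend on the number of pairs or sets. Randomness affects only the running time.

The main tool is Lemma 7. Suppose that two words permute a set of states, and that from one of these states a *single* reading of either word uses the same transitions and ends in the same state. If their infinite repetitions are classified differently, then a random walk finds a short experiment separating two states of the set. It follows that, as long as the learner finds no new states, suitable powers of words behave like sets under union. We learn the acceptance condition by working with these sets.

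**Paper organization.** Sections 2–4 contain the preliminaries, related work and the learning problem. Section 5 develops the theory, and Section 6 presents the algorithm for Rabin automata. Section 7 treats the other conditions.

## 2 Preliminaries

**Automata and runs.** A *deterministic automaton* is a tuple $\mathcal T=(\Sigma,Q,q_0,\delta,\alpha)$ with $\delta\colon Q\times\Sigma\to Q$. Its *transitions* are the elements of $Q\times\Sigma$, and $\alpha$ maps sets of transitions to $\{0,1\}$. A run is accepting if the set $Z$ of transitions taken infinitely often has $\alpha(Z)=1$.

- A *Rabin* condition consists of $m$ pairs $(B_i,F_i)$ of sets of transitions. Here $\alpha(Z)=1$ iff, for some $i$, the set $Z$ avoids $B_i$ and meets $F_i$.
- A *Streett* condition is the negation of a Rabin condition.
- A *Muller* condition gives each transition a colour and lists $m$ sets of colours. Here $\alpha(Z)=1$ iff the set of colours of $Z$ is listed.

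State-based conditions are special cases. Büchi and parity conditions are Rabin conditions.

Let $p\cdot w$ be the state reached from $p$ on a finite word $w$, and let $E(p,w)$ be the set of transitions used on the way. For nonempty $w$, let $f_p(w)=1$ if $w^\omega$ is accepted from $p$, and $f_p(w)=0$ otherwise.

A state $p$ is *$w$-periodic* if $p\cdot w^k=p$ for some $k\ge1$. The least such $k$ is its *cycle length*, and we put $C(p,w)=E(p,w^k)$. In this case $f_p(w)=\alpha(C(p,w))$.

**The loop index.** The *loop index* of $\mathcal T$ on $uv^\omega$ is the least number of steps after which the sequence of transitions of the run is purely periodic. It is at most $|u|$ exactly when $q_0\cdot u$ is $v$-periodic. We only use this one bit of it.

**Fact 1.** *Consider a Rabin, Streett or Muller condition over at most $n$ transitions, with $m\le n$. The sets of transitions can be covered by at most $2n^2$ classes such that each class is closed under union and $\alpha$ is constant on it. For a Rabin condition, the rejecting sets form one class.*

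*Proof.* For Rabin and Streett conditions, take one class for each pair and one for the sets satisfying no pair. The last class is closed under union: if $Z\cup Z'$ satisfies a pair, then so does $Z$ or $Z'$.

For a Muller condition, inspect the colours one at a time. Stop when all have been inspected or no listed set fits the answers. This decision tree has at most $mn+1$ leaves, and each leaf is a class. □

**Random walks.** A procedure succeeds *with high probability* (w.h.p.) if it achieves any error bound $\varepsilon$ in time polynomial in its other parameters and $\log(1/\varepsilon)$. We need a standard estimate.

**Fact 2.** *Consider a walk on at most $n$ points that applies independent, identically distributed random permutations. Suppose that the moves of probability at least $\theta$ form a strongly connected graph. Then the expected time to get from any point to any other is at most $n^2/\theta$.*

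*Proof.* The uniform distribution is stationary, so the expected return time to a point is at most $n$. By Wald's identity, a given move of probability at least $\theta$ is taken within expected time $n/\theta$ when starting at its source. Follow a path of fewer than $n$ such moves. □

Suppose that the words of a finite set $W$ permute $O=q\cdot W^*$, where $|O|\le n$. A *tour* is a product of words of $W$ along which, starting in $q$, every word of $W$ is read from every state of $O$. By the argument above, a uniformly random product reads a given word from a given state within expected time $n^2|W|$, wherever it starts. Markov's inequality and a union bound show that a random product of polynomial length is a tour w.h.p.

## 3 Related work and technical motivations

Weak deterministic automata can be learned in polynomial time from membership and equivalence queries [11]. The published algorithms for all ω-regular languages in that setting learn finite-word encodings of ultimately periodic words [2, 8, 9]. Like ours, the algorithms of [8, 9] use nondeterministic Büchi hypotheses. Related techniques produce deterministic Büchi automata [10].

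These encodings can be exponentially larger than a Rabin automaton. Over $m$ letters, the language "some letter occurs only finitely often" needs one state and $m$ pairs. A DFA for the periods of its words must remember a set of letters. Bohn and Löding [7] showed that active learning of deterministic automata does not become easier when the target has one state for each residual language.

Loop-index queries were introduced in [12] (journal version [13]), and a related approach applies to limit-average automata [14]. The algorithm of [12] builds a quotient of the target by identifying prefixes that membership and loop-index queries do not separate. For Rabin automata, this quotient need not support the language.

**Example 3.** *Let $\Sigma=\{a,b\}$ and $Q=\{0,1\}$, and let both letters swap the states. For $i\in\{0,1\}$, take a Rabin pair with $B_i=\{(i,b),(1-i,a)\}$ and $F_i=Q\times\Sigma$. Both states accept $\Sigma^*(ab)^\omega$, and the loop index depends only on the input word. Hence the quotient has one state. But no one-state automaton separates $(ab)^\omega$ from $(aabb)^\omega$.*

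### Our results in this context

We know of no earlier polynomial-time learner for Rabin, Streett or Muller targets with these three queries, for any class of hypotheses.

Several ingredients are borrowed. We use $L^*$ as a subroutine, and Lemma 5 is the counterexample analysis of Rivest and Schapire [15]. The role of union-closure in Rabin conditions goes back to Zielonka [16]. When the transition structure is known, Bohn and Löding [7] build a Rabin pair from an accepting loop and its rejecting subloops, and our hypotheses have a similar shape. The update order and the invariant in Section 6.4 adapt the Horn-formula learner of Angluin, Frazier and Pitt [3] (see also [6]).

The new parts are Sections 5.2, 5.3, 6.2 and 6.3. They make it possible to run such a learner when the transitions, which serve as its variables, are hidden.

## 4 Framework

The teacher holds a deterministic automaton $\mathcal T$ and answers three types of queries:

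- *membership*: given $(u,v)$, whether $\mathcal T$ accepts $uv^\omega$;
- *loop-index*: given $(u,v)$, the loop index of $\mathcal T$ on $uv^\omega$;
- *equivalence*: given an automaton from the hypothesis class, either YES or a pair $(u,v)$ such that exactly one of the two automata accepts $uv^\omega$.

Counterexamples may be chosen adversarially. Let $\ell$ be the length of the longest one.

**Problem 4 (Learning in randomised polynomial time).** *Give a learner that halts only after receiving YES and that, for every $\varepsilon>0$, halts with probability at least $1-\varepsilon$ within time polynomial in $|Q|$, $|\Sigma|$, $m$, $\ell$ and $\log(1/\varepsilon)$. The learner knows $\Sigma$ and the type of acceptance condition.*

## 5 Theory

This section applies to all three types of conditions. We first collect the distinctions between states that queries reveal, and then study the states that remain unseparated.

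### 5.1 The leading automaton

A *test* is a function $\tau\colon\Sigma^*\to\{0,1\}$ specified by words $y,v$. On input $x$, it tells either whether $xyv^\omega$ is accepted or whether $q_0\cdot xy$ is $v$-periodic. A test costs one query and depends only on $q_0\cdot x$.

We maintain a set of tests and a prefix-closed set of *access words* that the tests separate pairwise. Initially there are no tests, and the only access word is the empty word. If $u$ is an access word, $a\in\Sigma$, and no access word agrees with $ua$ on all tests, then $ua$ becomes an access word.

The *leading automaton* $M$ has the access words as states. On $a$, it moves from $u$ to the access word agreeing with $ua$. We write $M(x)$ for the state reached on $x$. Clearly $|M|\le|Q|$.

A *defect* consists of words $u,u'$ and a test $\tau$ with $M(u)=M(u')$ and $\tau(u)\ne\tau(u')$.

**Lemma 5.** *Given a defect, we can increase the number of states of $M$ in polynomial time.*

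*Proof.* One of the two words, say $u=a_1\dots a_k$, satisfies $\tau(u)\neq\tau(M(u))$. So the value $\tau(M(a_1\dots a_i)\,a_{i+1}\dots a_k)$ changes between some $i$ and $i+1$. The test $x\mapsto\tau(xa_{i+2}\dots a_k)$ separates $M(a_1\dots a_i)a_{i+1}$ from the only access word that agreed with it. Adding this test creates a new access word. □

**Conventions.** Until Section 6.5, we assume that a bound $n\ge\max(2,m,|Q|^2|\Sigma|)$ is known. From now on, states and transitions are those of the product $\mathcal T\times M$, with the acceptance condition inherited from $\mathcal T$. The product has at most $n$ states and at most $n$ transitions.

Fix an access word $s$, and let $q$ be the product state reached on $s$. A *loop* is a nonempty word $w$ with $M(sw)=s$. We write $f(w)$ for $f_q(w)$. If $g$ is a product of loops and $w$ is a loop, then one query gives $f_{q\cdot g}(w)$, and one query tells whether $q\cdot g$ is $w$-periodic.

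### 5.2 Twins

Let $W$ be a finite set of loops, and let $O=q\cdot W^*$.

**Lemma 6.** *If some word of $W$ does not permute $O$, then a defect can be found in polynomial time w.h.p.*

*Proof.* Call a state *bad* if it is not $w$-periodic for some $w\in W$. By assumption, $O$ contains a bad state.

Modify the action of each $w\in W$ so that it fixes the states that are not $w$-periodic. The modified actions are permutations. On any product of words of $W$, the real and the modified run from $q$ agree up to and including the first bad state. Thus a tour for the modified actions has a prefix $g$ such that $q\cdot g$ is bad.

Sample such a tour, and test all its prefixes against all $w\in W$. If $q\cdot g$ is not $w$-periodic, then $w$-periodicity separates $sg$ from $sgw^n$. This is a defect. □

Now suppose that all words of $W$ permute $O$. Words $v,v'\in W^+$ are *twins* if, for some $p\in O$,

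$$p\cdot v=p\cdot v'\quad\text{and}\quad E(p,v)=E(p,v').$$

If $v,v'$ are twins and $g,h\in W^*$, then $gvh$ and $gv'h$ are twins: start in the $g$-preimage of $p$.

The definition concerns one reading only. From the second reading on, the runs on $v^\omega$ and $v'^\omega$ may diverge.

**Lemma 7 (Twin lemma).** *Suppose that the words of $W$ permute $O$. Given twins $v,v'$ with $f(v)\neq f(v')$, a defect can be found in polynomial time w.h.p.*

*Proof.* A word $x$ *splits* $O$ if $f_r(x)$ is not constant over $r\in O$. Given a splitting word, we find a defect by asking about $sgx^\omega$ for all prefixes $g$ of a tour. So it suffices to produce a polynomial list of words that contains a splitting word w.h.p.

Put $v$ and $v'$ on the list, and assume that neither splits $O$. Let $p$ witness that they are twins, and put

$$P=p\cdot\{v,v'\}^*,\qquad U=\bigcup_{r\in P}\bigl(E(r,v)\cup E(r,v')\bigr).$$

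One of $f(v),f(v')$ differs from $\alpha(U)$. The algorithm tries both, so assume that $b=f(v)\ne\alpha(U)$. It also tries all values of the cycle length $k\le n$ of $p$ under $v$. For $t=v'v^{k-1}$ we have

$$p\cdot t=p\quad\text{and}\quad C(p,t)=C(p,v).\tag{1}$$

The words $v,t$ generate the same permutation group on $P$ as $v,v'$. Moreover, $U$ is the union of the sets $C(r,v)$ and $C(r,t)$ over $r\in P$.

Let $\kappa=8n^5$ and $N=4n^4(2\kappa+1)$. For $0\le j\le\kappa$, consider the random words

$$x_j=v^{i_0}\,t^{i_1}v^{i_2}\cdots t^{i_{2j-1}}v^{i_{2j}},$$

with exponents independent and uniform in $\{n+1,\dots,n+N\}$. Read from any state of $P$, each factor traverses the whole corresponding cycle.

*Step 1: two runs get different values.* For a modulus at most $n$, an exponent lies in a given residue class with probability at least $1/(2n)$. So in the walk $p\cdot x_0,\,p\cdot x_1,\dots$, the moves $r\to r\cdot t$ and $r\to r\cdot v$ have probability at least $1/(4n^2)$. By Fact 2, the expected time to visit all of $P$ is at most $4n^5$. Hence, with probability at least $1/2$, all of $P$ is visited before time $\kappa$, and then $E(p,x_\kappa)=U$.

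Assume that this happens. For every $r\in P$ we have $\alpha(E(r,x_0))=f_r(v)=b$, whereas $\alpha(E(p,x_\kappa))\neq b$. Take the least $j\ge 1$ such that $\alpha(E(r,x_j))\ne b$ for some $r\in P$.

Since $x_{j-1}$ permutes $P$, some $r'\in P$ has $r'\cdot x_{j-1}=p$. The run from $r'$ on $x_{j-1}$ ends by traversing $C(p,v)$. By (1), the next two factors use no new transition. Therefore

$$\alpha(E(r',x_j))=\alpha(E(r',x_{j-1}))=b\ne\alpha(E(r,x_j)).\tag{2}$$

Membership queries do not yet see this difference, because the two runs need not be closed.

*Step 2: reversing two runs.* Fix a pair of starting states. The *modulus* of a factor is the product $d\le n^2$ of the lengths of the two cycles on which it is read. Split the range of exponents into consecutive intervals of length $d$ and a remainder shorter than $d$. A sequence of exponents is *regular* for the pair if no exponent lies in its remainder.

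Each modulus is determined by the earlier exponents. So the sequence is regular for all pairs with probability at least $1-n^2(2\kappa+1)n^2/N=3/4$.

The *mirror* of a regular sequence is obtained by reversing its order and replacing each exponent $i$ by the unique $\bar\imath$ in the same interval with $i+\bar\imath\equiv0\pmod d$. The mirror defines a word of the same shape. Read from the two end states, this word traverses the same cycles and returns to the two starting states. Mirroring again, with respect to the end states, recovers the original sequence. Thus mirroring is injective once the starting and end states are fixed.

*Step 3: closing both runs.* With probability at least $1/4$, the sequence is regular for all pairs and (2) holds for some $j,r,r'$. Record $j$, the four states $r,r',r\cdot x_j,r'\cdot x_j$, and classes from Fact 1 containing $E(r,x_j)$ and $E(r',x_j)$. There are at most $4\kappa n^8$ records, so one of them has probability at least $\eta=1/(16\kappa n^8)$.

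Fix this record. Let $A$ be the set of sequences of length $2j+1$ that fit it and are regular for $(r,r')$. Let $\bar A$ be the set of their mirrors. Each of these sets has probability at least $\eta$.

If $x$ comes from $A$ and $y$ from $\bar A$, then $xy$ fixes both $r$ and $r'$. The classes are closed under union, so $E(r,xy)$ and $E(r',xy)$ lie in the two recorded classes. By (2), $f_r(xy)\neq f_{r'}(xy)$.

Hence, for some $j\le\kappa$, the product of two independent samples of $x_j$ splits $O$ with probability at least $\eta^2$. We list polynomially many such products for every $j$. □

### 5.3 Sets of loops

To combine the cycles of several loops in one query, we would like to raise each loop to its cycle length at $q$. These lengths are unknown, and their least common multiple can be superpolynomial. We show that the single exponent $|O|$ does the job, even though it need not be a multiple of any of them.

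Fix $e\in\{1,\dots,n\}$. The *block* of a loop $w$ is $[w]=w^{en}$. For a finite nonempty set $I$ of loops, define

$$\mathrm{val}(I)=f\Bigl(\prod_{w\in I}[w]\Bigr),$$

where the product is taken in length-lexicographic order. This costs one membership query, and $\mathrm{val}(\{w\})=f(w)$.

Let $E(I)$ be the set of all transitions used from $q$ on products of blocks of $I$. It is monotone in $I$. If $q$ is $w$-periodic, then $E(\{w\})=C(q,w)$.

For a family $\mathcal R$ of nonempty subsets of $W$, consider three *laws*:

- **(L0)** Every word of $W$ permutes $O$.
- **(L1)** $\mathrm{val}(I\cup J)=\alpha(E(I)\cup E(J))$ for all $I,J\in\mathcal R$, including $I=J$.
- **(L2)** $\mathrm{val}(I\cup\{w\})=\mathrm{val}(I\cup\{w'\})$ for all $I\in\mathcal R$ and $w,w'\in W$ with $q\cdot w=q\cdot w'$ and $E(q,w)=E(q,w')$.

**Lemma 8 (Audit).** *Given $W$ and $\mathcal R$, if one of the laws fails for $e=|O|$, then a defect can be found in polynomial time w.h.p.*

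*Proof.* By Lemma 6, we may assume (L0). The algorithm tries every $e\le n$, and we analyse $e=|O|$.

We construct a polynomial list $\Lambda$ of words. Two words are *linked* if they are joined by a sequence in $\Lambda$ whose consecutive members are twins. It suffices to link two words with different values of $f$. Then $\Lambda$ contains twins with different values, and we run the procedure of Lemma 7 on all pairs from $\Lambda$.

First consider any product of blocks. It can be brought to the sorted, repetition-free product used by $\mathrm{val}$ in polynomially many steps of the forms

$$g[w][w]h\to g[w]h,\qquad g[w][w']h\to g[w'][w]h.$$

For each step, put in $\Lambda$ all nonempty words $gw^iw'^jh$ and $gw'^jw^ih$ with $0\le i,j\le en^2$, taking $w'=w$ for the first form. We claim that this links the two sides of the step.

If $c$ is the length of *any* cycle of $w$ on $O$ and $i\ge n$, then $w^i$ and $w^{i+c}$ are twins, as witnessed by a state of that cycle. The lengths of all cycles of $w$ sum to $|O|=e$. Adding them one at a time takes us from exponent $i$ to exponent $i+e$ through twins. This settles the first form.

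For the second form, let $k,k'$ be the cycle lengths of $q$ under $w,w'$. Raise the exponents to $enk$ and $enk'$. Both powers now fix $q$, so their two products are twins. Swap them and lower the exponents again. This proves the claim.

For (L1), sample tours $\rho_I,\rho_J$ over the blocks of $I$ and of $J$. Apply the construction to $\rho_I^k\rho_J^{k'}$ for all $1\le k,k'\le n$. When $k,k'$ are the cycle lengths of $q$ under the tours, this word fixes $q$ and has value $\alpha(E(I)\cup E(J))$. It is linked to the word defining $\mathrm{val}(I\cup J)$.

For (L2), let $g$ be the word defining $\mathrm{val}(I)$. For all $w,w'\in W$, list the words $gw'^iw^{en-i}$ with $0\le i\le en$, and apply the construction to $g[w]$ and $g[w']$. If $w,w'$ satisfy the premise of (L2), then consecutive words are twins. So the words defining the two values are linked. □

## 6 Algorithm

We now assume that $\mathcal T$ is a Rabin automaton. Each state $s$ of $M$ has a *local learner*, which maintains a list of *terms*. The hypothesis is the union of the languages of all terms.

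A local learner makes successive *attempts* with $e=1,\dots,n$. If all of them give up, we audit them by Lemma 8. In the audit, $W$ consists of all loops they handled. The family $\mathcal R$ consists of all nonempty sets they stored or evaluated, together with all singletons.

**Algorithm 1** The main procedure.

```
 1: procedure LEARN(n)
 2:     initialise M; at each state, start the attempt e = 1 with no terms
 3:     while the hypothesis has a counterexample do
 4:         turn it into a defect, or into a mistake z at a state s
 5:         if it is a mistake then
 6:             pass z to the current attempt at s
 7:             if the attempt gives up then
 8:                 if e < n then start the attempt e + 1 at s, with no terms
 9:                 else audit s; if no defect is found, return FAIL
10:         if a defect was found then
11:             refine M and restart all local learners from e = 1
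12:     return the hypothesis
```

An attempt is *lawful* if the laws hold for its exponent, loops and sets, and if all its samples of tours are indeed tours. Sections 6.2–6.4 analyse lawful attempts.

An attempt *gives up* as soon as it exceeds one of the polynomial bounds established there, or a precondition or invariant expressed in terms of $\mathrm{val}$ fails. Thus every attempt takes polynomial time, and a lawful attempt never gives up.

### 6.1 Hypotheses

Let $H$ be a complete DFA with a nonempty prefix-closed language. A loop $z$ *cycles* in $H$ if a positive power of $z$ fixes the initial state. It *stays* in $H$ if $H$ accepts all prefixes of $z^\omega$. A loop that cycles also stays.

A *term* at $s$ is a tuple $(H;H_1,\dots,H_t)$ of such DFA, where $t\geq 0$. It *covers* $z$ if $z$ cycles in $H$ and stays in none of $H_1,\dots,H_t$. Its *language* consists of the words $uw_1w_2\cdots$ such that:

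- $M(u)=s$;
- every $w_i$ is a loop that fixes the initial state of $H$;
- for all $i$ and $j$, some prefix of $w_iw_{i+1}\cdots$ is rejected by $H_j$.

**Lemma 9.** *(a) An alternating Büchi automaton for the language of a term can be built in polynomial time. If $t\le1$, it can be made nondeterministic.*

*(b) An ultimately periodic word belongs to this language iff it equals $uz^\omega$ for some $u$ with $M(u)=s$ and some covered loop $z$. Such $u,z$ can be found in polynomial time.*

*Proof.* (a) Simulate $M$, guess the end of $u$, and then simulate $M\times H$. Guess the boundaries between the factors $w_i$, and make them the Büchi events. At the start of each factor, spawn a copy of each $H_j$ that must reach a rejecting state.

If $t=1$, merging consecutive factors lets us require that $H_1$ rejects each $w_i$ itself. One copy of $H_1$, reset at each boundary, then suffices.

(b) If $z$ is covered, take every $w_i$ to be a suitable power of $z$.

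Conversely, consider a factorisation of $u_0v^\omega$. Two of its boundaries after $u_0$ are congruent modulo $|v|$. So a power of a rotation of $v$ fixes both $s$ and the initial state of $H$. The least such power $z$ has exponent at most $|M||H|$. It is covered, because $z^\omega$ is the suffix at a boundary. By pumping in $M$, we may take $|u|\le|u_0|+|M||v|$. These bounds allow exhaustive search. □

A *mistake* at $s$ is a loop $z$ of one of two kinds. It is *positive* if $f(z)=1$ and no term at $s$ covers it. It is *negative* if $f(z)=0$ and some term at $s$ covers it.

Line 4 writes the counterexample as $uz^\omega$ with $M(u)=M(uz)=s$. If the hypothesis accepts the counterexample, Lemma 9(b) provides such a decomposition with $z$ covered. Otherwise we obtain one by pumping in $M$, and Lemma 9(b) shows that $z$ is not covered. If $\mathcal T$ classifies $uz^\omega$ and $sz^\omega$ differently, we have a defect. If not, $z$ is a mistake, of length polynomial in $n$ and $\ell$.

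### 6.2 Separators

We want to learn which finite words use only transitions from $E(I)$. We cannot test this directly, but we can test it for a slowly growing superset of $E(I)$.

A *separator* is a pair $(D,z)$, where $D$ is a nonempty set of loops, $z$ is a loop, and $\mathrm{val}(D)\neq\mathrm{val}(D\cup\{z\})$. A loop $w$ is *neutral* for it if

$$\mathrm{val}(D\cup\{w\})=\mathrm{val}(D)\quad\text{and}\quad\mathrm{val}(D\cup\{z,w\})=\mathrm{val}(D\cup\{z\}).$$

Adding a neutral loop to $D$ yields a separator again. By (L1),

$$C(q,w)\subseteq E(D)\ \Longrightarrow\ w\text{ is neutral}.\tag{3}$$

The loop $z$ is not neutral, so $C(q,z)\not\subseteq E(D)$.

**Algorithm 2** Probing a separator $(D,z)$ with a finite word $x$.

```
1: procedure PROBE(x)
2:     sample a tour ρ over the blocks of D
3:     look for a suffix y of ρ^n such that xy is a neutral loop
4:     if there is none then return NO
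5:     while deleting some nonempty factor of y leaves xy a neutral loop do
6:         delete that factor
7:     add xy to D and return YES
```

**Lemma 10.** *In a lawful attempt, PROBE$(x)$ returns YES iff $E(q,x)\subseteq E(D)$ holds after the call. A loop added by the call is shorter than $|x|+n(n+1)$.*

*Proof.* After YES, the set $D$ contains $xy$, so the inclusion holds.

Conversely, suppose that $E(q,x)\subseteq E(D)$ before the call. Let $k$ be the cycle length of $q$ under $\rho$. The run on $\rho^k$ visits $q\cdot x$, so a nonempty suffix $y$ of $\rho^k$ leads from there to $q$ within $E(D)$. Then $xy$ fixes the product state $q$ and is therefore a loop. It is neutral by (3), so the answer is YES. A call returning NO leaves $D$ unchanged, and the equivalence follows.

Now suppose that $|y|\ge n(n+1)$. In the run on $xy$ from $q$, at most $n$ steps use a transition for the first time. Hence $y$ contains $n$ consecutive steps that use no new transition, and a state repeats along them. Deleting the factor between the repetitions preserves $q\cdot xy$ and $E(q,xy)$. The result is a loop, and it is neutral by (L2). So line 5 cannot stop at this length. □

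The length bound does not depend on $D$. Without the shortening, loops would be built from tours over earlier loops, and their lengths could grow exponentially.

### 6.3 Trackers

A *tracker* maintains a growing nonempty set $I$ of loops and a DFA $H$. Internally, it keeps a list of separators $(D_1,z_1),\dots,(D_k,z_k)$, initially empty. We maintain that $I\subseteq D_i$ for all $i$, and that $z_j\in D_i$ whenever $i<j$. Put

$$\Gamma=\bigcap_i E(D_i),\qquad \mathrm{Safe}(\Gamma)=\{x\mid E(q,x)\subseteq\Gamma\},$$

where the empty intersection is the set of all transitions.

The language $\mathrm{Safe}(\Gamma)$ is prefix-closed and has a DFA with at most $n+1$ states. By Lemma 10, probing all separators decides whether $x\in\mathrm{Safe}(\Gamma)$, for the value of $\Gamma$ after the probes.

The tracker runs $L^*$ with this membership oracle. On a fixed target with at most $n+1$ states, $L^*$ makes conjectures with at most $n+1$ states and receives at most $n$ counterexamples. Its time is polynomial in $n$ and the longest counterexample so far [1]. If one of these bounds is exceeded, we restart $L^*$. The automaton $H$ is the minimal DFA for the words all of whose prefixes are accepted by the current conjecture.

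A tracker has two operations.

- **INSERT$(z)$.** Add $z$ to $I$. If $z$ is neutral for all separators, add it to every $D_i$. Otherwise discard the whole list. Afterwards, $C(q,z)\subseteq\Gamma$.
- **EXPEL$(z,K)$**, where $K$ is a possibly empty set of loops with $\mathrm{val}(I\cup K)\neq\mathrm{val}(I\cup K\cup\{z\})$. If $z$ is neutral for all separators, add it to every $D_i$ and then append $(I\cup K,z)$. Otherwise leave the list unchanged. Afterwards, $z$ is not neutral for some separator, so $C(q,z)\not\subseteq\Gamma$ by (3).

An operation is a *correction* if it inserts a loop that does not cycle in $H$, or expels a loop that stays in $H$. After a correction, we look for a counterexample for $L^*$ among the following candidates.

- After an expulsion, the candidate is $z^n$. It is accepted by $H$ and lies outside $\mathrm{Safe}(\Gamma)$.
- After an insertion, minimality of $H$ gives, for each $1\le c\le n$, a word $d_c$ of length at most $|H|$ such that $H$ accepts exactly one of $d_c$ and $z^cd_c$. All these words are candidates. When $c$ is the cycle length of $q$ under $z$, the language $\mathrm{Safe}(\Gamma)$ contains both words or neither.

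In either case, $H$ is wrong on a candidate. Since $\mathrm{Safe}(\Gamma)$ is prefix-closed, the conjecture is wrong on a prefix of that candidate. We query all prefixes of all candidates and pass a disagreement to $L^*$. The queries themselves may change $\Gamma$. If no disagreement is found, we restart $L^*$.

**Lemma 11.** *In a lawful attempt, a tracker undergoes $O(n^4)$ corrections. Its running time is polynomial in $n$ and the total size of its initial set and of the arguments of its operations.*

*Proof.* For each separator in the list, choose a transition in $C(q,z_i)\setminus E(D_i)$. For $j>i$ we have $C(q,z_j)\subseteq E(D_i)$, so these transitions are distinct. Thus the list has at most $n$ members.

If INSERT$(z)$ discards the list, then (3) gives $C(q,z)\not\subseteq E(D_i)$ for some $i$. Since $E(I)\subseteq E(D_i)$ before the operation, $E(I)$ grows strictly. So the list is discarded at most $n$ times.

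Altogether, $O(n^2)$ separators are created, and each set $E(D_i)$ grows at most $n$ times. Hence $\Gamma$ changes $O(n^3)$ times.

A run of $L^*$ is cut off only if $\Gamma$ changed during that run, so there are $O(n^3)$ runs. Each correction supplies a counterexample or ends a run, which gives $O(n^4)$ corrections.

The number and lengths of the probed words are therefore polynomial. By Lemma 10, the same holds for the loops in the sets $D_i$, and hence for the tours. □

### 6.4 Learning the Rabin condition

An attempt keeps a list of pairs of trackers $(S_j,R_j)$. We use the same letters for their sets of loops. The tracker $R_j$ may be absent, in which case we write $R_j=\emptyset$. The $j$-th term consists of the DFA of $S_j$, followed by the DFA of $R_j$ if present.

We maintain two invariants:

- **(I1)** $R_j\subseteq S_j$ and $\mathrm{val}(S_j)=1$. If $R_j$ is present, then $\mathrm{val}(R_j)=0$.
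- **(I2)** For all $i<j$, we store a nonempty set $Y_{ij}\subseteq S_i$ with $\mathrm{val}(S_j\cup Y_{ij})=0$.

By (L1) and Fact 1,

$$\mathrm{val}(I)=\mathrm{val}(J)=0\ \Longrightarrow\ \mathrm{val}(I\cup J)=0.\tag{4}$$

**A negative mistake $z$.** Let the $j$-th term cover $z$. If $\mathrm{val}(S_j\cup\{z\})=0$, apply EXPEL$(z,\emptyset)$ to $S_j$. Otherwise insert $z$ into both $S_j$ and $R_j$, creating $R_j=\{z\}$ if it is absent. Since $\mathrm{val}(\{z\})=0$, the invariants are preserved by (4).

**A positive mistake $z$.** Call an index $i$ *blocked* if $\mathrm{val}(Y_i\cup\{z\})=0$ for some nonempty $Y_i\in\{S_i,R_i\}$.

If all indices are blocked, append a term with $S_j=\{z\}$ and $R_j$ absent. Set $Y_{ij}=Y_i$ for all earlier $i$.

Otherwise, let $j$ be the least unblocked index. The $j$-th term does not cover $z$, so there are two cases.

1. The loop $z$ does not cycle in the DFA of $S_j$. Insert $z$ into $S_j$, and replace $Y_{ij}$ by $Y_{ij}\cup Y_i$ for all $i<j$. Invariant (I1) holds because $j$ is unblocked, and (I2) holds by (4).
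2. The loop $z$ cycles there, but stays in the DFA of $R_j$. Apply EXPEL$(z,\emptyset)$ to $R_j$. Its precondition holds because $j$ is unblocked.

**Lemma 12.** *A lawful attempt has at most $m$ terms and receives $O(n^5)$ mistakes.*

*Proof.* By (I1) and (L1), each $E(S_j)$ satisfies a Rabin pair. Suppose that $E(S_i)$ and $E(S_j)$ satisfy the same pair, with $i<j$. Since $E(Y_{ij})\subseteq E(S_i)$, the set $E(S_j)\cup E(Y_{ij})$ satisfies it too. By (L1), this contradicts (I2).

So there are at most $m$ terms and $2m$ trackers. Every mistake creates a tracker or causes a correction, and Lemma 11 gives the bound. □

### 6.5 Complexity and correctness

By Lemma 5, the leading automaton is refined fewer than $|Q|$ times. For each leading automaton, there are at most $n|Q|$ attempts and at most one audit.

The sets passed to trackers consist of mistakes only. By Lemmas 11 and 12, a lawful attempt takes polynomial time, and any other attempt is stopped at the same bounds. The inputs of audits therefore have polynomial size. Thus LEARN$(n)$ takes time polynomial in $n$, $|Q|$, $|\Sigma|$ and $\ell$, even if $n$ is too small.

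We run the $i$-th probe or audit with error bound $1/(4i^2)$. The number of these calls is polynomially bounded regardless of the sample lengths, so the time remains polynomial. If $n$ is a valid bound, then with probability at least $1/2$ every call whose hypothesis holds succeeds. For a probe, the hypothesis is that the blocks permute their orbit.

Assume this event, and suppose that all $n$ attempts at some state give up. Consider the sets $W$, $\mathcal R$ and $O$ of the ensuing audit. If the laws held for $e=|O|\le n$, the attempt with that exponent would have been lawful and would not have given up. So a law fails, and the audit finds a defect. Hence LEARN$(n)$ does not return FAIL, and it ends with YES.

Finally, we remove the assumption that $n$ is known by running LEARN$(2)$, LEARN$(3)$, and so on, until one succeeds. From $n_0=\max(2,m,|Q|^2|\Sigma|)$ on, each run succeeds with probability at least $1/2$, whatever happened earlier. With probability at least $1-\varepsilon$, we stop by $n=n_0+\lceil\log_2(1/\varepsilon)\rceil$.

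All terms have $t\le1$, so Lemma 9(a) yields nondeterministic hypotheses. We have proved the following.

**Theorem 13.** *The language of a deterministic Rabin automaton can be learned in randomised polynomial time from membership, equivalence and loop-index queries, with nondeterministic Büchi automata as hypotheses.*

## 7 Extensions

### 7.1 Deterministic Streett automata

Negating a Streett condition gives a Rabin condition and preserves all loop indices. A nondeterministic Büchi automaton, read as a universal co-Büchi automaton, recognises the complement of its language. So we can run the algorithm with negated membership answers and dualised hypotheses.

**Theorem 14.** *The language of a deterministic Streett automaton can be learned in randomised polynomial time from membership, equivalence and loop-index queries, with universal co-Büchi automata as hypotheses.*

### 7.2 Deterministic Muller automata

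For Muller conditions, implication (4) fails. Only Section 6.4 depends on it.

**Theorem 15.** *The language of a deterministic Muller automaton with $m$ explicitly listed sets can be learned in randomised polynomial time from membership, equivalence and loop-index queries, with alternating Büchi automata as hypotheses.*

*Proof.* We replace the procedure of Section 6.4. A term now consists of a tracker $S$ and several trackers $R\subseteq S$, called its *exceptions*. An attempt also keeps a family $\mathcal K$ of sets of loops, initially $\{\emptyset\}$. The *profile* of a set $I$ is the vector $(\mathrm{val}(I\cup K))_{K\in\mathcal K}$. The invariants are:

- the sets $S$ have value $1$ and pairwise different profiles;
- every exception has value $0$, and the union of two distinct exceptions of one term has value $1$.

*A positive mistake $z$.* Suppose that $\{z\}$ has the profile of some $S$. Compare $\mathrm{val}(\{z\}\cup K')$ with $\mathrm{val}(S\cup K')$, where $K'$ ranges over the exceptions of $S$ and the sets $S\cup K$ with $K\in\mathcal K$. If some $K'$ gives a difference, add one such $K'$ to $\mathcal K$.

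If no term now has the profile of $\{z\}$, create a term with $S=\{z\}$ and no exceptions.

Otherwise all comparisons gave equality. Then adding $z$ to $S$ preserves its profile, and $\mathrm{val}(R\cup\{z\})=\mathrm{val}(S)=1$ for every exception $R$. If $z$ does not cycle in the DFA of $S$, insert it into $S$. If it does, then it stays in the DFA of some exception, to which we apply EXPEL$(z,\emptyset)$.

*A negative mistake $z$.* Let the term of $S$ cover $z$. If the profiles of $S$ and $S\cup\{z\}$ differ at some $K$, apply EXPEL$(z,K)$ to $S$.

Otherwise insert $z$ into $S$. If $\mathrm{val}(R\cup\{z\})=1$ for all exceptions $R$, create the exception $\{z\}$. If not, insert $z$ into one exception $R$ with $\mathrm{val}(R\cup\{z\})=0$. Then, while two exceptions have a union of value $0$, *merge* them: replace both by a new tracker for their union.

These steps preserve the invariants, and every mistake creates a tracker or causes a correction. It remains to bound the number of trackers in a lawful attempt.

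Let $c(I)$ be the set of colours of $E(I)$. By (L1), $c(S)$ is a listed set and determines the profile of $S$. So there are at most $m$ terms. Each addition to $\mathcal K$ creates a term, so $|\mathcal K|\le m+1$.

For distinct exceptions $R,R'$ of a term, the sets $E(R)$ and $E(R')$ cannot share a class of Fact 1. So a term has at most $2n^2$ exceptions at a time.

Consider a mistake that triggers merging. The first merge joins $R\cup\{z\}$ with another exception $R'$. Before the mistake, $\mathrm{val}(R\cup R')=1$, so $F=c(R)\cup c(R')$ is listed.

At that time, no exception $R''$ of this term had $F\subseteq c(R'')$. Otherwise, the union of $R''$ with one of $R,R'$ distinct from it would have had value $0$ by (L1). After the merge, some exception has all colours of $F$. This remains true, since exceptions only grow or merge.

Hence each term sees at most $m$ mistakes that trigger merging, and at most $2mn^2$ merges. An attempt therefore creates $O(n^4)$ trackers, and by Lemma 11 it receives $O(n^8)$ mistakes. The argument of Section 6.5 now applies, with the alternating automata of Lemma 9(a). □

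### 7.3 Permutation automata

If every letter permutes the states of the target, then every state is $v$-periodic for every $v$. The learner can supply the only bit of the loop index that it uses.

**Corollary 16.** *For targets in which every letter permutes the states, Theorems 13–15 hold with membership and equivalence queries alone.*

### 7.4 Other acceptance conditions

Under standard cryptographic assumptions, the explicit list in Theorem 15 cannot be replaced by an arbitrary Boolean formula. Take a one-state automaton over $\{\#,a_1,\dots,a_k\}$ that applies a formula $\varphi$ to the set of letters $a_i$ occurring infinitely often. Its loop index depends only on the input, and its membership queries are evaluations of $\varphi$.

Suppose that such automata had a polynomial-time learner whose hypotheses can be evaluated in polynomial time. Replacing equivalence queries by sampling [5] would make Boolean formulas polynomially predictable with membership queries. Angluin and Kharitonov [4] showed that this is impossible if inverting RSA is intractable.

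## 8 Conclusions and future work

Membership, equivalence and loop-index queries suffice to learn deterministic Rabin, Streett and explicit Muller automata in randomised polynomial time, provided that the hypotheses may be nondeterministic, universal and alternating, respectively. The learner never reconstructs the permutations that these queries leave hidden.

The result has three limitations. Unlike the Büchi learner of [12], ours does not return deterministic automata, and its equivalence queries can be more expensive for a teacher to answer. The polynomials have high degree, and we do not know how to avoid randomness in Lemma 7. Finally, we remove the loop-index queries only for permutation automata, so the results do not settle learning of arbitrary targets from membership and equivalence queries alone.
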